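# Optimal Convergence Rate of Cooperative Robust Output Regulation for Discrete-Time Linear Multi-Agent Systems with Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast one finite-dimensional linear time-invariant (LTI) control law can achieve cooperative robust output regulation when the constant delay may be any integer in $\{0,\dots,R\}$. The agents are multivariable and satisfy the standard regulator assumptions, with no mode outside the unit circle or at $-1$. We bound the optimal exponential rate from both sides in terms of the continued fractions of the frequencies on the unit circle. The rate has order $1/R$ if all frequencies are rational multiples of $2\pi$. If one is a badly approximable multiple, three regimes appear. With exchange of controller states the order is $R^{-3}$, and no centralized LTI law does better. With identical controllers, no exchange and a common delay, it is $R^{-(2\kappa+1)}$, where $\kappa$ is the number of distinct moduli of the eigenvalues of the grounded Laplacian. If these identical controllers face unequal delays and the followers' graph has a cycle, the optimal rate is exponentially small in $R$.

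## I. INTRODUCTION

In cooperative output regulation, a network of followers must track and reject signals produced by a leader, using measurements relative to their neighbors. The distributed internal model approach [3], which builds on [2], reduces this task to stabilization and therefore tolerates small errors in the plant matrices. It was extended to delay systems in continuous time in [4], and in discrete time by Yan and Huang [1].

The delay itself is not covered by this tolerance. The gain in [1] contains the $(r+1)$th power of the augmented system matrix, where $r$ is the sum of the input and communication delays. We ask what it costs not to know $r$. *If the delay can be any integer up to $R$, what is the best convergence rate that one LTI law can guarantee?* Of the two laws in [1], one exchanges controller states between neighbors and the other does not, so we also ask whether this exchange matters.

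Earlier work on unknown delays concerns stability. Low-gain protocols synchronize discrete-time agents when $R\omega_{\max}<\pi/2$, where $\omega_{\max}$ is the largest frequency on the unit circle [6]; see also [5]. A sufficient matrix inequality for a given range of integer delays is found in [7]. In continuous time, a nonzero imaginary pole limits the delays that any LTI controller can tolerate [8], and achievable margins are estimated in [9]. In discrete time, a negative real unstable pole rules out even one step of uncertainty [10]. To our knowledge, the dependence of the optimal rate on $R$ has not been determined, even for one agent.

We work under the assumptions of [1] and exclude the mode $-1$. Let $N$ be the number of followers and $\kappa$ the number of distinct moduli of the eigenvalues of the grounded Laplacian. Frequencies are measured in cycles per step. The optimal rate has the following orders as $R\to\infty$.

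| Control law and delays | All frequencies rational | One frequency badly approximable |
|---|---|---|
| Exchange of controller states | $R^{-1}$ | $R^{-3}$ |
| Identical controllers; equal delays or an acyclic graph | $R^{-1}$ | $R^{-(2\kappa+1)}$ |
| Identical controllers; unequal delays and a cycle | $R^{-1}$ | between $e^{-\Gamma R^{N/2}}$ and $e^{-cR}$ |

Our two-sided bounds cover all other frequencies as well. The upper bounds hold for controllers of every order. The first two rows are attained by controllers whose order does not grow with $R$.

Technically, we treat simultaneous stabilization as a problem about omitted values, a viewpoint taken in [11]. The integer delays place finitely many forbidden points on $\kappa$ circles, and the inverse loop gain must cross every circle through a gap. Our design keeps the loop gain almost constant near each crossing, in the spirit of the controllers in [8]. The main work is the converse, which shows that no controller crosses the circles at a smaller cost.

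Section II formulates the problem, and Section III converts it to one about the roots of a polynomial. Section IV proves the main results. Section V gives examples and Section VI concludes.

**Notation.** $\sigma(A)$ is the spectrum of $A$, $\mathbb D$ is the open unit disc, and $\mathrm i=\sqrt{-1}$. The positive constants $c,\Gamma$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, depend on the nominal plant, the exosystem and the graph, but not on $R$ or the controller. Throughout, $R$ is sufficiently large.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Graph

The weighted digraph has a leader $0$ and followers $1,\dots,N$. Let $H$ be its Laplacian with the leader's row and column deleted. If every follower is reachable from the leader, $H$ is a nonsingular M-matrix, so its eigenvalues have positive real parts. Their distinct moduli are $\rho_1<\dots<\rho_\kappa$. A *cycle* is a directed cycle of followers; an undirected edge counts as one.

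### B. Problem Formulation

Consider
$$
\begin{aligned}
x_i(t+1)&=\bar A_ix_i(t)+\bar B_iu_i(t-r_{con,i})+\bar E_iv(t),\\
e_i(t)&=\bar C_ix_i(t)+Fv(t),\qquad v(t+1)=Sv(t),
\end{aligned}
$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $e_i\in\mathbb R^p$, and the barred matrices are independent perturbations of $A,B,E,C$. Agent $i$ receives the $i$th blocks of $e_v=(H\otimes I_p)e$ and $(H\otimes I_n)x$ after a common communication delay $r_{com}$.

The total delays $r_i=r_{com}+r_{con,i}$ are unknown constants in $\{0,\dots,R\}$. They are *uniform* if they are all equal. In the *nonuniform* problem, all vectors $(r_1,\dots,r_N)$ are allowed.

All control laws are real, causal, finite-dimensional and LTI. They may depend on $R$ and $H$. We distinguish two classes.

1. In an *identical* law, every agent applies the same controller to its own measurements. The state feedback law of [1] has this form.
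2. In a *networked* law, the controllers may differ and may read their neighbors' current controller states. The output feedback law of [1] has this form.

**Definition 2.1.** A law *achieves the rate* $\varepsilon>0$ if the following hold for every admissible delay vector.

*Property 2.1.* The nominal closed loop with $v=0$ has spectral radius at most $e^{-\varepsilon}$.

*Property 2.2.* For all sufficiently small perturbations and all initial conditions, $e_i(t)\to0$ for every $i$.

Let $\varepsilon_{id}(R)$ and $\varepsilon_{net}(R)$ be the suprema of the rates achieved by the two classes for uniform delays. Let $\tilde\varepsilon_{id}(R)$ and $\tilde\varepsilon_{net}(R)$ be those for nonuniform delays.

### C. Frequencies

Let $Z$ be the set of eigenvalues of $A$ and $S$ on the unit circle. For $\zeta=e^{2\pi\mathrm i\alpha}\in Z$, let $p_l/q_l$, with $q_0=1$, be the continued fraction convergents of $\alpha$. We use the standard facts [12]
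$$
|\alpha-p_l/q_l|\le 1/(q_lq_{l+1}),\qquad q_{l+2}\ge2q_l. \tag{1}
$$
For rational $\alpha$, the last convergent equals $\alpha$. By (1), the arguments of any $q_l$ consecutive powers of $\zeta$ come within $3\pi/q_l$ of every angle.

Let $q_\zeta(X)$ be the largest $q_l\le X$, and put
$$
\ell_\zeta(R)=1+\max\{\log(q_{l+1}/q_l):q_{l+1}\le R\}\le1+\log R,
$$
where an empty maximum is zero. An irrational $\alpha$ is *badly approximable* if $q_{l+1}/q_l$ is bounded. Every quadratic irrational is an example.

## III. A GENERAL FRAMEWORK

Transfer functions are written in the backward shift $z$. Put $D(z)=\operatorname{diag}(z^{r_i})$ and $P_0(z)=z\operatorname{col}(C,I)(I-zA)^{-1}B$.

For an identical law with state matrix $A_K$ and transfer function $K$, define
$$
\chi(z,w)=\det(I-zA)\det(I-zA_K)\det\big(I-wK(z)P_0(z)\big). \tag{2}
$$
For an arbitrary law, possibly centralized, use (2) with $I_N\otimes A$, $H\otimes P_0$ and the controller of the whole network. By the Schur complement formula, $\chi$ is a polynomial. It satisfies $\chi(0,w)\equiv1$ and has degree at most $d=Nm$ in $w$.

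**Lemma 3.1.** Suppose $C\neq0$ and all eigenvalues of $S$ are on the unit circle.

(i) The nonzero nominal closed-loop eigenvalues are the reciprocals of the zeros of $\prod_{w\in\sigma(D(z)H)}\chi(z,w)$ for an identical law. For an arbitrary law with uniform delay $r$, they are the reciprocals of the zeros of $\chi(z,z^r)$.

(ii) If a law achieves a positive rate, then $\chi(\zeta,0)=0$ for all $\zeta\in Z$.

*Proof:* For an identical law the return difference is $I-HD\otimes KP_0$, and triangularizing $HD$ gives (i). The other case is immediate.

Part (ii) is clear for $\zeta\in\sigma(A)$, because $\zeta^{-1}=\bar\zeta$. Let $Sv_0=\zeta v_0$ with $v_0\ne0$, and suppose that $\zeta\notin\sigma(A_K)$. Perturbing only the matrices $\bar E_i$ adds a forcing term $\delta\zeta^t$, and these vectors $\delta$ span $\mathbb C^{Nn}$. The steady state of $x$ changes by $X\zeta^t$, where $X$ is linear in $\delta$.

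If $X=0$, the steady states of the controller and of $u$ do not change, so $\delta=0$. Thus $\delta\mapsto X$ is bijective. Property 2.2 then forces $(I_N\otimes C)X=0$ for every $X$, a contradiction. $\square$

Consequently, a law that achieves the rate $\varepsilon$ for uniform delays satisfies
$$
\chi(z,\lambda z^r)\neq0\qquad(|z|<e^\varepsilon,\ \lambda\in\Lambda,\ 0\le r\le R), \tag{3}
$$
where $\Lambda=\sigma(H)$ for identical laws and $\Lambda=\{1\}$ for arbitrary laws.

Over each such $z$, the polynomial $\chi(z,\cdot)$ has $d$ *roots* on the Riemann sphere, counting roots at $\infty$. They can be labeled continuously along any path, and each label gives a *root path*. All roots over $z=0$ are infinite, one root over $z=\zeta$ is zero, and no root meets a value $\lambda z^r$.

## IV. MAIN RESULT

**Assumption 4.1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

**Assumption 4.2.** $\operatorname{rank}\begin{pmatrix}A-\zeta I&B\\C&0\end{pmatrix}=n+p$ for all $\zeta\in\sigma(S)$.

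**Assumption 4.3.** Every follower is reachable from the leader.

**Assumption 4.4.** The eigenvalues of $S$ lie on the unit circle, and those of $A$ lie in the closed unit disc.

**Assumption 4.5.** $-1\notin Z$.

**Remark 4.1.** The first four assumptions are those of [1]. The fifth cannot simply be dropped, because of the obstruction in [10]. If $N=m=1$ and $-1\in Z$, then $\chi(-1,w)$ is a multiple of $w$. It cannot be positive at both $w=\pm H$, as stability for $r=0$ and $r=1$ requires.

These assumptions are in force from now on. We first construct controllers. Let $\psi(z)$ be the reversed minimal polynomial of $S$, with $\psi(0)=1$, and put $k=n+\deg\psi$.

**Lemma 4.1.** Let $0<\varepsilon\le1/R$. For $\zeta\in Z$, let $\Phi_\zeta$ be rational, with $\Phi_{\bar\zeta}(\bar s)=\overline{\Phi_\zeta(s)}$. Suppose that in $\operatorname{Re}s\ge-2\varepsilon$ the only zero of $\Phi_\zeta$ is at $0$, with order $k$, and that there
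$$
|\Phi_\zeta(s)|\le\Gamma(1+R|s|),\qquad |\Phi_\zeta(s)|\ge cR|s|\ \text{ if }|s|\ge2/R.
$$
Then there is an identical law, using only $e_v$, with the following properties.

(i) It has Property 2.2 whenever it is stabilizing.

(ii) If $\chi(z,w)=0$, $|z|\le e^\varepsilon$ and $|w|\le3\|H\|$, then for some $\zeta\in Z$ the number $s=1-z/\zeta$ satisfies
$$
\operatorname{Re}s\ge-2\varepsilon,\qquad s=O(1/R),\qquad w=\Phi_\zeta(s)\big(1+O(|s|^3)\big). \tag{4}
$$

(iii) Its order is bounded in terms of the plant, the exosystem and the degrees of the $\Phi_\zeta$.

*Proof:* Take the Smith–McMillan form over $\mathbb R[z]$,
$$
zC(I-zA)^{-1}B=U\,[\operatorname{diag}(n_i/d_i)\ \ 0]\,V,
$$
with $U,V$ unimodular. Each $n_i$ vanishes at $0$. By Assumption 4.2 there are $p$ nonzero entries, and no $n_i$ vanishes on $\sigma(S)$. By Assumption 4.1, $\det(I-zA)/\prod d_i$ has no zero in the closed unit disc.

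Let $Z_i$ consist of $\sigma(S)$ and the zeros of $d_i$ on the unit circle. For $\zeta\in Z_i$, choose a polynomial $\pi_{i\zeta}$ that is divisible by $n_i$, equals $1+O((z-\zeta)^3)$ at $\zeta$, and vanishes to third order at the other points of $Z_i$. Make these choices independently of $R$ and symmetrically under conjugation. Set
$$
L_i(z)=\sum_{\zeta\in Z_i}\frac{\pi_{i\zeta}(z)}{\Phi_\zeta(1-z/\zeta)},\qquad
K=V^{-1}\begin{bmatrix}\operatorname{diag}(L_id_i/n_i)\\0\end{bmatrix}U^{-1}.
$$
Then $K$ is real and causal. Realize it as $p$ copies of $1/\psi$ followed by a minimal realization of $\psi K$. This gives (iii).

In a stable closed loop, the steady state of every signal is a linear function of $v$ and is annihilated by $\psi$. The input of the stage $1/\psi$ is $\psi$ applied to its output. So the steady states of $e_v$ and $e$ are zero. Stability persists under small perturbations, which proves (i).

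In $|z|\le e^\varepsilon$, the poles of $\psi L_id_i/n_i$ are at the points $\zeta\in Z_i$, with orders $k-\operatorname{ord}_\zeta(\psi d_i)$. Hence, up to a zero-free factor, $\chi$ equals
$$
\prod_{i=1}^p\Big[(1-wL_i(z))\prod_{\zeta\in Z_i}(z-\zeta)^k\Big].
$$
Outside fixed neighborhoods of $Z_i$ we have $L_i=O(1/R)$, so the $i$th factor does not vanish. Near $\zeta\in Z_i$, the other summands of $L_i$ are $O(|s|^3/R)$, so $L_i=(1+O(|s|^3))/\Phi_\zeta(s)$. A zero therefore has $w=\Phi_\zeta(s)(1+O(|s|^3))$, also when $s=0$. Since $w$ is bounded, $s=O(1/R)$. $\square$

**Lemma 4.2.** Let $Q=\max_{\zeta\in Z}q_\zeta(4NR)$. There is an identical law of order $O(1)$ that satisfies (3) and achieves the rate $\varepsilon=c/(RQ^{2\kappa})$ for uniform delays.

*Proof:* Let $q=q_\zeta(4NR)$. By (1), each angle $\arg(\lambda\zeta^r)$, with $\lambda\in\sigma(H)$ and $0\le r\le R$, is within $\pi/(2Nq)$ of one of the at most $Nq$ angles $\arg\lambda+2\pi l/q$. Some angle $\theta_\zeta$ is therefore at distance at least $g=\pi/(2NQ)$ from all the $\arg(\lambda\zeta^r)$. We take $\theta_{\bar\zeta}=-\theta_\zeta$ for nonreal $\zeta$, and $\theta_1=\pi$.

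We will choose a large constant $M$, and then small constants $\delta_0,\varepsilon_0$. Put
$$
\delta=\delta_0g,\qquad a_j=\delta^{2(\kappa-j)}/R\quad(0\le j\le\kappa),\qquad\varepsilon=\varepsilon_0a_0.
$$
Apply Lemma 4.1 to $\Phi_\zeta=e^{\mathrm i\theta_\zeta}\Phi$, where
$$
\Phi(s)=\rho_1\Big(\frac s{s+a_0}\Big)^k\ \prod_{l=1}^{\kappa-1}\frac{a_l+s\rho_{l+1}/\rho_l}{a_l+s}\ \Big(1+\frac s{a_\kappa}\Big). \tag{5}
$$
Suppose that (4) holds with $w=\lambda z^r$ and $|\lambda|=\rho_j$. We derive a contradiction.

First we locate $s$. Number the factors of (5) by $0,\dots,\kappa$, absorbing $\rho_1$ into the first. The limits at infinity of factors $0,\dots,j-1$ have product $\rho_j$. In $\operatorname{Re}s\ge-2\varepsilon$, direct computation shows the following, with some $c_M>0$.

- For $l<\kappa$, factor $l$ has modulus below its limit at infinity. If $|s|\le Ma_l$, the ratio is at most $1-c_M$.
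- For $l\ge1$, factor $l$ has modulus at least $1-O(\varepsilon_0)$. If $|s|\ge a_l/M$, its modulus is at least $1+c_M$.

If $|s|\le Ma_{j-1}$, the factors $l\ge j$ are $1+O(M\delta^2)$. Then $|\Phi|\le\rho_j(1-c_M/2)$, whereas $|w|=\rho_j(1+O(M\delta^2))$.

If $|s|\ge a_j/M$, the factors $l<j$ have product $\rho_j(1+O(M\delta^2))$. Then $|\Phi|\ge\rho_j(1+c_M/2)$, whereas $|w|\le\rho_je^{\varepsilon R}$.

Both cases contradict (4). Hence $\mathsf u=a_{j-1}/s$ and $\mathsf v=s/a_j$ have modulus at most $1/M$, and $\mathsf u\mathsf v=\delta^2$.

Now expand the logarithm of (4), using $z^r=\zeta^r\exp(-rs+O(R|s|^2))$. With $\varphi=\arg(\lambda\zeta^r)-\theta_\zeta$, we get, modulo $2\pi\mathrm i$,
$$
\mathrm i\varphi=-b_1\mathsf u+b_2\mathsf u^2+b_3\mathsf v-b_4\mathsf v^2+O\big(|\mathsf u|^3+|\mathsf v|^3+|\mathsf v|^2/R\big). \tag{6}
$$
The $b_i$ are real and lie between positive constants independent of $M$ and $\delta$. The delay contributes the term $ra_j\in[0,1]$ to $b_3$. Since $\varphi$ is at distance at least $g$ from $2\pi\mathbb Z$, we have $\max(|\mathsf u|,|\mathsf v|)\ge cg\ge M\delta$.

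Suppose $|\mathsf u|\ge M\delta$. Then $\operatorname{Re}\mathsf v=|\mathsf v/\mathsf u|\operatorname{Re}\mathsf u$ and $|\mathsf v/\mathsf u|\le M^{-2}$. The real part of (6) gives
$$
\big(b_1+O(M^{-2})\big)\operatorname{Re}\mathsf u=b_2\operatorname{Re}(\mathsf u^2)+O(|\mathsf u|^2/M).
$$
Thus $\operatorname{Re}\mathsf u=O(|\mathsf u|^2)$, so $\operatorname{Re}(\mathsf u^2)\le-|\mathsf u|^2/2$, and therefore $\operatorname{Re}\mathsf u\le-c|\mathsf u|^2$. This says that $\operatorname{Re}s\le-ca_{j-1}$.

If $|\mathsf v|\ge M\delta$, the same argument gives $\operatorname{Re}\mathsf v\le-c|\mathsf v|^2\le-c\delta^2$, and again $\operatorname{Re}s\le-ca_{j-1}$. For small $\varepsilon_0$, both conclusions contradict (4). $\square$

We turn to the converse. In the next two lemmas, $\chi$ satisfies (3), and $\rho_1<\dots<\rho_\kappa$ are the moduli occurring in $\Lambda$. Fix $\zeta\in Z$ and write $z=\zeta e^{-s}$. We use Lemma A.1 of the Appendix, which says that a root moves slowly when it is near $2d+1$ omitted values.

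**Lemma 4.3.** The following holds for a sufficiently large constant $\Gamma_1$. Let $q$ be a convergent denominator of $\zeta$ with $q\ell_\zeta(R)\le R/\Gamma_1$, and put $y_0=\Gamma_1/(qR)$. Then every root over $s=y_0$ satisfies
$$
|w|\ge\rho_\kappa e^{-\Gamma_1/(2q)}.
$$

*Proof:* The constants in this proof do not depend on $\Gamma_1$. Fix $\lambda\in\Lambda$ of modulus $\rho_\kappa$. All roots over $z=0$ are infinite. So Lemma A.1, with $b_i=\lambda z^i$, gives a constant $y_*\ge1$ such that all roots over $s=y_*$ have modulus greater than $\rho_\kappa$.

Follow a root path as $s=y$ decreases from $y_*$ to $y_0$, and define $t(y)$ by $|w(y)|=\rho_\kappa e^{-t(y)y}$. Then $t(y_*)<0$, and we must show that $t(y_0)\le R/2$. Put
$$
\nu=\nu(y)=\min_{q_l\le q}\,(q_ly+3\pi/q_l).
$$
On this interval, $\nu$ is bounded and $\nu/y=O(R/\Gamma_1)$.

Suppose $0\le t(y)\le R/2$. By Section II-C, there are integers $k_0,\dots,k_{2d}$ with
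$$
3i\nu/y\le k_i-t(y)\le(3i+1)\nu/y
$$
such that $\arg(\lambda\zeta^{k_i})$ is within $\nu$ of $\arg w(y)$. These integers lie in $[0,R]$ when $\Gamma_1$ is large.

In the variable $\tilde w=w/(\lambda z^{k_0})$, the roots omit the values $z^{k_i-k_0}$. On the disc $|s-y|<y$, these values stay within $O(\nu)$ of $1$. At its center they are at least $c\nu$ apart, since the logarithms of their moduli differ by at least $2\nu$. Also, $\tilde w(y)=1+O(\nu)$ and $|\tilde w(y)|\ge1$.

Lemma A.1 gives a constant $\tau<1/2$ such that $|\tilde w(y')|\ge e^{-\nu}$ for $|y'-y|\le\tau y$. Hence
$$
t(y')\le k_0+\nu/y'\le t(y)+3\nu(y)/y.
$$
It follows that, as long as $t\le R/2$, it is bounded by $\Gamma\sum\nu(y)/y$. The sum runs over the points $y=(1-\tau)^jy_*\ge y_0$.

The points $y\ge1$ contribute $O(1)$. For $q_{l+1}^{-2}\le y\le q_l^{-2}$ with $q_{l+1}\le q$, we have
$$
\nu/y\le\Gamma\min\{q_{l+1},1/(q_ly)\},
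$$
so this range contributes $O(q_{l+1}\ell_\zeta(R))$. The range $y_0\le y\le q^{-2}$ contributes $O(1/(qy_0))$. By (1), the total is
$$
O\big(q\ell_\zeta(R)+1/(qy_0)\big)=O(R/\Gamma_1).
$$
For large $\Gamma_1$, therefore, $t$ never reaches $R/2$. $\square$

**Lemma 4.4.** If also $\chi(\zeta,0)=0$, then $\varepsilon\le\Gamma/(Rq^{2\kappa})$ for every $q$ as in Lemma 4.3.

*Proof:* **Step 1: bounded $q$.** We show that $\varepsilon\le\Gamma/R$. We may assume $4d/R\le\varepsilon\le1$. Apply Lemma A.1 on $|s|<\varepsilon$ with $b_i=\lambda z^{i\lceil1/\varepsilon\rceil}$. A root path starting from $w=0$ at $s=0$ then has $|w|<\rho_\kappa e^{-\Gamma_1/2}$ for $|s|\le\tau\varepsilon$. Lemma 4.3 with $q=1$ gives $\tau\varepsilon<\Gamma_1/R$.

We may thus assume that $q$ exceeds any given constant.

**Step 2: a speed bound.** Put $g=1/q$ and $\varepsilon'=\min(\varepsilon,y_0)$. Let $\Delta$ be the disc in the $s$-plane with diameter $[-\varepsilon',3y_0]$. Distances in $\Delta$ are hyperbolic, with curvature $-1$, so
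$$
\operatorname{dist}(0,y_0)\le\log(3y_0/\varepsilon'). \tag{7}
$$
For $s\in\Delta$ and $r<2q$ we have $r|s|=O(g)$. Hence the omitted values $\lambda z^r$, with $|\lambda|=\rho_j$ and $r<q$, form an $O(g)$-net of the circle $|w|=\rho_j$. Each of them moves by $O(g)$ as $s$ ranges over $\Delta$.

For a root $w$, put $h=\max\{|\log(|w|/\rho_j)|,g\}$. If $h\le1$, we can select $2d+1$ of these values within $O(h)$ of $w$ and at least $ch$ apart. Lemma A.1, after a conformal map of $\mathbb D$ onto $\Delta$, gives a constant $\tau_1>0$ with this property:

$(\ast)$ *If $h\le1$, then along a root path $\log|w|$ changes by at most $h/2$ over distance $\tau_1$.*

Let $f(s)$ be the smallest value of $\log|w|$ among the roots over $s$. Fix $\beta\in(0,1)$ smaller than one third of every $\log(\rho_{j+1}/\rho_j)$.

**Step 3: leaving a circle.** We claim that
$$
f(s_1)\ge\log\rho_j+\beta,\quad f(s_2)\le\log\rho_j\quad\Longrightarrow\quad\operatorname{dist}(s_1,s_2)\ge\log q-\Gamma. \tag{8}
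$$
Identify $\Delta$ with $\mathbb D$ so that $s_1=0$. Let $x_0$ be a point of least modulus $\varrho$ at which $f=\log\rho_j$. For $|x|<\varrho$, the numbers $v_i=\rho_j/w_i(x)$ lie in $\mathbb D$.

For $|\xi|=1$, the symmetric sum $\sum_i\operatorname{Re}\frac{\xi+v_i}{\xi-v_i}$ is positive and harmonic in $|x|<\varrho$, and is $O(1)$ at $0$. Harnack's inequality, with $\xi$ in the direction of $v_i(x)$, gives
$$
1-|v_i(x)|\ge c(\varrho-|x|).
$$
By $(\ast)$, $\operatorname{dist}(0,x_0)>\tau_1$. Take $x\in[0,x_0]$ at distance $\tau_1$ from $x_0$. Then $\varrho-|x|\ge c(1-\varrho)$, while $(\ast)$ gives a root with $1-|v_i(x)|\le g$. Thus $1-\varrho=O(g)$, which proves (8).

**Step 4: approaching a circle.** We claim that
$$
f(s_1)\le\log\rho_j-\beta,\quad f(s_2)\ge\log\rho_j-\Gamma_1g\quad\Longrightarrow\quad\operatorname{dist}(s_1,s_2)\ge\log q-\Gamma. \tag{9}
$$
Other roots may cross the circle in the meantime, so we isolate the deepest ones. Call $\log(\rho_j/|w|)$ the *depth* of a root, and let $W(s)$ be the sum of the positive depths. Put $T(x)=\min\{x-\log g,-x\}$.

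Consider a point $s$ at which $T=T(\log W(s))$ exceeds a large constant $T_0$. Split $[W(s)e^{-T},W(s)/d]$ into $d+1$ intervals of equal logarithmic length. One of them, say $(\theta e^{-M},\theta e^M)$ with $M\ge cT$, contains no depth. All of them lie above $g$, and the largest depth lies in $[W(s)/d,e^{-T}]$.

By $(\ast)$, $\log h$ changes at a bounded rate. So over a ball of radius $cT$ about $s$, no depth equals $\theta$ or exceeds $1$. On this ball, the product of the roots deeper than $\theta$ is holomorphic and nonzero. The sum $W_0$ of their depths is therefore positive and harmonic. Moreover,
$$
W_0\le W,\qquad W_0(s)\ge W(s)-d\theta e^{-M}\ge(1-e^{-2M})W(s).
$$
When $s$ is moved to the center of $\mathbb D$, the ball has Euclidean radius $1-O(e^{-cT})$. Harnack's inequality now gives
$$
\log W(s')\ge\log W(s)-1-\Gamma e^{-cT}\qquad\text{if }\operatorname{dist}(s,s')\le1. \tag{10}
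$$

The errors in (10) are summable. Indeed, on $I=[\log g+T_0,-T_0]$ let $G$ be a primitive of $(1+\Gamma'e^{-cT(x)})^{-1}$, with $\Gamma'$ a large constant. By (10), $G(\log W)$ drops by at most $1$ over each unit of distance while $\log W\in I$. The total increase of $G$ on $I$ is $\log q-O(1)$.

Since $W(s_1)\ge\beta$ and $W(s_2)\le d\Gamma_1g$, the function $\log W$ traverses $I$ along the geodesic from $s_1$ to $s_2$, if $T_0$ is large. This proves (9).

**Step 5: counting.** We have $f(0)=-\infty$, and $f(y_0)\ge\log\rho_\kappa-\Gamma_1g$ by Lemma 4.3. Cut the geodesic $[0,y_0]$ where $f$ first reaches the levels
$$
\log\rho_1-\beta,\ \ \log\rho_1,\ \ \log\rho_1+\beta,\ \ \log\rho_2-\beta,\ \dots,\ \log\rho_\kappa-\beta.
$$
Then (9) applies to $\kappa$ of the pieces and (8) to $\kappa-1$ others. By (7), $\varepsilon'\le\Gamma y_0q^{1-2\kappa}$. For large $q$ this is less than $y_0$, so $\varepsilon'=\varepsilon$. $\square$

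Define
$$
Q_+=\max_{\zeta\in Z}q_\zeta(8NR),\qquad Q_-=\max_{\zeta\in Z}q_\zeta\Big(\frac R{\Gamma_1\ell_\zeta(R)}\Big).
$$

**Theorem 4.1.** Under Assumptions 4.1–4.5, for all large $R$,
$$
\frac c{RQ_+^{2}}\le\tilde\varepsilon_{net}\le\varepsilon_{net}\le\frac\Gamma{RQ_-^{2}},\qquad
\frac c{RQ_+^{2\kappa}}\le\varepsilon_{id}\le\frac\Gamma{RQ_-^{2\kappa}}. \tag{11}
$$
The upper bound on $\varepsilon_{net}$ also holds for centralized LTI laws. The lower bounds are achieved by output feedback laws of order bounded independently of $R$.

*Proof:* The upper bounds follow from Lemmas 3.1 and 4.4, with $\Lambda=\{1\}$ and $\Lambda=\sigma(H)$, respectively. The lower bound on $\varepsilon_{id}$ is Lemma 4.2.

For the networked law, write $H^{-1}=\sum_{j<N}h_jH^j$ by the Cayley–Hamilton theorem. Let the agents run
$$
o^0(t+1)=e_v(t-r_{com}),\qquad o^j(t+1)=(H\otimes I_p)o^{j-1}(t),\quad1\le j<N.
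$$
This uses only the neighbors' states and adds only zero eigenvalues. Agent $i$ can then form
$$
\sum_{j<N}h_jo_i^j(t-N+1+j)=e_i(t-r_{com}-N).
$$
The agents are now decoupled. Apply Lemma 4.2 to each of them, as a single follower with $H=1$ and delay bound $R+N$. $\square$

For nonuniform delays, let $\Sigma_\zeta$ be the union of $\sigma(D(\zeta)H)$ over all delay vectors. Put
$$
n_R=\max_{\zeta\in Z}|\Sigma_\zeta|\le N(R+1)^N.
$$

**Theorem 4.2.** Let Assumptions 4.1–4.5 hold and let $R$ be large. If the graph has no cycle, $\tilde\varepsilon_{id}$ satisfies the bounds on $\varepsilon_{id}$ in (11). If it has a cycle, then
$$
R^{-1}e^{-\Gamma\sqrt{n_R}}\le\tilde\varepsilon_{id}\le\Gamma R^{-1}e^{-cQ_-}. \tag{12}
$$

*Proof:* Without a cycle, $H$ is triangular after relabeling. The eigenvalues of $D(z)H$ are then $H_{ii}z^{r_i}$, so the law of Lemma 4.2 applies. Also $\tilde\varepsilon_{id}\le\varepsilon_{id}$.

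*Upper bound.* Let $H_0$ be the block of $H$ for a strongly connected component with at least two followers. Then $H_0^{-1}$ has positive entries. Put $D_x=\operatorname{diag}(x,1,\dots,1)$, with $|x|=1$.

We use Wielandt's theorem [13]. If a matrix has the entrywise moduli and the spectral radius of a positive matrix, it is diagonally similar to a unimodular multiple of that matrix. Comparing diagonal entries shows that $H_0^{-1}D_x^{-1}$ has smaller spectral radius than $H_0^{-1}$ when $x\ne1$. So the least modulus of an eigenvalue of $D_xH_0$ increases when $x$ leaves $1$.

The product of the moduli is constant. Hence some other eigenvalue decreases in modulus, starting from a value at most $\rho_\kappa$. The eigenvalues are algebraic functions of $x$. There is therefore an eigenvalue $b(x)$, holomorphic near a closed arc of the unit circle, whose modulus on that arc covers an interval $[\rho',\rho'']$ with $0<\rho'<\rho''<\rho_\kappa$.

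Take $q=Q_-$, the corresponding $\zeta$, and $\Delta$ as in Lemma 4.4. By Step 1 there, we may assume that $q$ is large. Give the first agent of the component the delay $r+r'$ and all other agents the delay $r$, where $0\le r,r'<q$ and $\zeta^{r'}$ lies on the arc.

The roots must omit all the values $z^rb(z^{r'})$. These form an $O(1/q)$-net of the annulus $\rho'\le|w|\le\rho''$, and each moves by $O(1/q)$ over $\Delta$. By Lemma A.1, a root in the annulus moves by at most $1/q$ over a fixed hyperbolic distance.

By Lemma 4.3, a root path that starts from $w=0$ crosses the annulus as $s$ runs from $0$ to $y_0$. Hence $cq\le\log(3y_0/\varepsilon')$ by (7). For large $q$ this gives $\varepsilon=\varepsilon'\le3y_0e^{-cq}$.

*Lower bound.* The set $\Sigma_\zeta$ lies in $\rho_-\le|w|\le\rho_+$, where $\rho_-=1/\|H^{-1}\|$ and $\rho_+=\|H\|$. For $\rho_-/4\le x\le8\rho_+$, put
$$
h(x)=\min\{x,\operatorname{dist}(xe^{\mathrm i\theta},\Sigma_\zeta)\}.
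$$
The points within $t$ of $\Sigma_\zeta$ cover area at most $\pi n_Rt^2$. Averaging over $\theta$ therefore gives an angle $\theta_\zeta$ with $\int dx/h(x)\le\Gamma\sqrt{n_R}$. Choose conjugate rays for conjugate points, and $\theta_1=\pi$.

For a small constant $\beta$, set $x_0=\rho_-/4$ and $x_j=x_{j-1}+\beta h(x_{j-1})$. Stop at the first $x_J\ge4\rho_+$. Since $h$ is 1-Lipschitz, consecutive values $h(x_j)$ differ by a factor of at most $2$, and $J\le\Gamma\sqrt{n_R}/\beta$. With $a_j=\beta^{-j}a_0$, define
$$
\Phi^0(s)=x_0\Big(\frac s{s+a_0}\Big)^k\prod_{l=1}^J\frac{a_l+sx_l/x_{l-1}}{a_l+s},\qquad\Phi_\zeta=e^{\mathrm i\theta_\zeta}(1+Rs)\Phi^0.
$$

Let $\operatorname{Re}s\ge-a_0/4$ and $a_j\le|s|\le a_{j+1}$, where $1\le j\le J$ and $a_{J+1}=\infty$. Replace factor $l$ by $x_l/x_{l-1}$ if $l\le j$, and by $1$ if $l>j$. The relative error is
$$
O\big(\beta h(x_j)\,2^{|l-j|}\beta^{\max(|l-j|-1,0)}\big).
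$$
The factor with exponent $k$ is $1+O(\beta^j)=1+O(\beta h(x_j))$. Summing, we can fix $\beta$ so that $|\Phi^0-x_j|\le h(x_j)/8$. Likewise, $|\Phi^0|\le\rho_-/2$ for $|s|\le a_1$.

Take $a_0=R^{-1}e^{-\Gamma\sqrt{n_R}}$ with $\Gamma$ large, and apply Lemma 4.1 with $\varepsilon=a_0/8$. For $|s|\ge a_J$ we have $|\Phi_\zeta|>3\rho_+$, whereas the eigenvalues of $D(z)H$ have modulus at most $e\rho_+$.

For $|s|\le a_J$, these eigenvalues lie within $O((Ra_J)^{1/N})$ of $\Sigma_\zeta$, by the standard perturbation bound [13], and $1+Rs=1+O(Ra_J)$. Both errors are much smaller than $2^{-J}x_0\le\min_jh(x_j)$. So no eigenvalue satisfies (4). $\square$

**Corollary 4.1.** Under Assumptions 4.1–4.5, the following hold as $R\to\infty$.

(i) If $Z$ consists of roots of unity, all four optimal rates are $\asymp1/R$.

(ii) If some $\zeta\in Z$ has badly approximable frequency, then
$$
\varepsilon_{net}\asymp\tilde\varepsilon_{net}\asymp R^{-3},\qquad\varepsilon_{id}\asymp R^{-(2\kappa+1)}.
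$$
If the graph also has a cycle, then $e^{-\Gamma R^{N/2}}\le\tilde\varepsilon_{id}\le e^{-cR}$.

(iii) Suppose that exactly one conjugate pair in $Z$ has irrational frequency, with irrationality exponent $\mu\in[2,\infty]$. Then
$$
\limsup\frac{\log(1/\varepsilon_{id})}{\log R}=2\kappa+1,\qquad\liminf\frac{\log(1/\varepsilon_{id})}{\log R}=1+\frac{2\kappa}{\mu-1}.
$$
The same formulas hold for $\varepsilon_{net}$ with $\kappa$ replaced by $1$. For almost every frequency, $\mu=2$ and the two limits agree.

*Proof:* In (i), $Q_\pm$ and $n_R$ are bounded. In (ii), $Q_\pm\asymp R$. For (iii), recall that $\mu-1=\limsup\log q_{l+1}/\log q_l$. Hence $\log q_\zeta(X)/\log X$ has upper limit $1$ and lower limit $1/(\mu-1)$. Changing $X$ by a factor $O(\log X)$ does not affect these limits, so (11) gives the claim. $\square$

## V. EXAMPLE

The example of [1] has four double integrators, an acyclic graph with $\sigma(H)=\{1\}$, and an exosystem that rotates by one radian per step. Here $\kappa=1$ and $Z=\{1,e^{\pm\mathrm i}\}$. The low-gain condition $R\omega_{\max}<\pi/2$ would allow only $R\le1$.

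By our theorems, all four optimal rates are at least $cR^{-3}$ for large $R$, and the exponent $3$ cannot be lowered. Since the frequency is $1/(2\pi)$, *the optimal rate equals $R^{-3+o(1)}$ if and only if $\pi$ has irrationality exponent $2$.* The bound $\mu(\pi)<7.11$ of [14] already shows that no LTI law achieves $R^{-1.32}$ for large $R$.

Now keep the same agent model, let the exosystem have frequency $(\sqrt5-1)/2$, and take two followers with
$$
H=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.
$$
Then $\kappa=2$ and the graph has a cycle. Corollary 4.1 gives
$$
\tilde\varepsilon_{net}\asymp R^{-3},\qquad\varepsilon_{id}\asymp R^{-5},\qquad\log(1/\tilde\varepsilon_{id})\asymp R.
$$
Thus, when the two delays may differ, exchanging controller states reduces the optimal time constant from exponential to cubic in $R$.

## VI. CONCLUSION

We have bounded the optimal nominal rate of LTI cooperative regulation under unknown integer delays. For networked laws, and for identical laws with uniform delays, the bounds agree up to constants in cases (i) and (ii) of Corollary 4.1. In case (iii) they give the extreme exponents, but not the rate up to constants. On graphs with cycles and $N\ge3$, the exponents of $R$ in the two exponential bounds do not match. We have not estimated the size of the admissible plant perturbations, and the converse does not cover adaptive or time-varying laws.

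## APPENDIX

The next lemma is a Montel theorem for moving omitted values. For fixed values it goes back to Dufresnoy [17]. We include a proof because our values may collide. It uses two known results.

- A non-normal sequence of holomorphic maps from a disc to $\mathbb P^d$ has a subsequence whose rescalings, about a convergent sequence of points, tend to a nonconstant map $\mathbb C\to\mathbb P^d$ [15].
- A holomorphic map $\mathbb C\to\mathbb P^d$ that omits $2d+1$ hyperplanes in general position is constant [16].

**Lemma A.1.** For every $d$, $M\ge1$ and $\gamma>0$, there is $\tau\in(0,1/2)$ with the following property. Let $P(x,w)$ be a polynomial of degree at most $d$ in $w$, with coefficients holomorphic in $\mathbb D$. Let $b_0,\dots,b_{2d}$ be holomorphic in $\mathbb D$, with
$$
|b_i|\le M,\qquad\max_{|x|\le1/2}|b_i-b_j|\ge1/M\ \ (i\ne j),\qquad P(x,b_i(x))\neq0\ \text{ on }\mathbb D.
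$$
Then every root path over $|x|\le\tau$ has chordal diameter at most $\gamma$.

*Proof:* The coefficients of $P$ define a map $\mathbb D\to\mathbb P^d$. We show that these maps form a normal family. Given a sequence, pass to a subsequence on which the $b_i$ converge. The limits $b_i^*$ are distinct functions, and they collide only on a discrete set $E$.

If normality failed at a point outside $E$, rescaling would give a nonconstant entire map $P^*$ and $2d+1$ distinct numbers $\beta_i$. By Hurwitz's theorem, each $P^*(\cdot,\beta_i)$ is zero-free or identically zero. Divide out the factors $w-\beta_i$ of the second kind, say $j$ of them. What remains is a nonconstant map to $\mathbb P^{d-j}$ that omits $2d+1-j\ge2(d-j)+1$ hyperplanes. These are in general position by the Vandermonde determinant, a contradiction.

So a subsequence converges on $\mathbb D\setminus E$. The limit vanishes identically at $w=b_i^*(x)$ for at most $d$ indices $i$. For any other index it is zero-free there, by Hurwitz's theorem. The coefficients of $P(x,w)/P(x,b_i(x))$ are holomorphic in all of $\mathbb D$ and converge off $E$. By the maximum principle they converge on $\mathbb D$. The limit equals $1$ at $w=b_i^*(x)$, so it defines a map to $\mathbb P^d$. This proves normality.

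The family is thus equicontinuous at $0$, and roots depend uniformly continuously on the point of $\mathbb P^d$. For small $\tau$, all roots over $|x|\le\tau$ lie in $d$ discs of chordal radius $\gamma/(2d)$. A connected subset of their union has diameter at most $\gamma$. $\square$

We mostly apply the lemma to $(w-w_0)/h$. Suppose that $2d+1$ omitted values stay within $O(h)$ of $w_0$ on a disc and are at least $ch$ apart at its center. Then a root within $O(h)$ of $w_0$ at the center moves by at most any prescribed fraction of $h$ over a proportionally smaller disc.

## REFERENCES

[1] Y. Yan, J. Huang. Cooperative robust output regulation problem for discrete-time linear time-delay multi-agent systems. arXiv:1703.10771.

[2] B. A. Francis, W. M. Wonham. The internal model principle of control theory. *Automatica*, 1976; 12: 457–465.

[3] Y. Su, Y. Hong, J. Huang. A general result on the robust cooperative output regulation for linear uncertain multi-agent systems. *IEEE Trans. Automat. Control*, 2013; 58: 1275–1279.

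[4] M. Lu, J. Huang. Internal model approach to cooperative robust output regulation for linear uncertain time-delay multi-agent systems. arXiv:1508.04207.

[5] X. Wang, A. Saberi, A. A. Stoorvogel, H. F. Grip, T. Yang. Synchronization in a network of identical discrete-time agents with uniform constant communication delay. *Int. J. Robust Nonlinear Control*, 2014; 24.

[6] Z. Liu, D. Nojavanzadeh, D. Saberi, A. Saberi, A. A. Stoorvogel. Regulated state synchronization for discrete-time homogeneous networks of non-introspective agents in presence of unknown non-uniform input delays: a scale-free protocol design. arXiv:2002.06577.

[7] N. T. Dinh, B. H. Nguyen, A. Peregudin, E. Dogadin. Robust data-driven output feedback for systems with unknown input delays. arXiv:2611.00841.

[8] R. H. Middleton, D. E. Miller. On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Automat. Control*, 2007; 52: 1194–1207.

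[9] A. Ringh, J. Karlsson, A. Lindquist. An analytic interpolation approach to stability margins with emphasis on time delay. arXiv:1912.08734.

[10] D. L. Gaudette, D. E. Miller. When is the achievable discrete-time delay margin nonzero? *IEEE Trans. Automat. Control*, 2011; 56.

[11] V. Blondel, M. Gevers, R. Mortini, R. Rupp. Simultaneous stabilization of three or more plants: conditions on the positive real axis do not suffice. *SIAM J. Control Optim.*, 1994; 32: 572–590.

[12] A. Ya. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.

[13] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[14] D. Zeilberger, W. Zudilin. The irrationality measure of π is at most 7.103205334137…. *Moscow J. Comb. Number Theory*, 2020; 9: 407–419.

[15] G. Aladro, S. G. Krantz. A criterion for normality in $\mathbb C^n$. *J. Math. Anal. Appl.*, 1991; 161: 1–8.

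[16] M. L. Green. Holomorphic maps into complex projective space omitting hyperplanes. *Trans. Amer. Math. Soc.*, 1972; 169: 89–103.

[17] J. Dufresnoy. Théorie nouvelle des familles complexes normales. Applications à l'étude des fonctions algébroïdes. *Ann. Sci. École Norm. Sup.*, 1944; 61: 1–44.
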